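\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\sd}{\mathsf{sd}}
\newcommand{\md}{\mathsf{md}}
\newcommand{\val}{\mathsf{val}^*}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\TM}{\mathcal{M}}
\newcommand{\Snd}{\mathsf{Snd}}
\newcommand{\Rel}{\mathsf{Rel}}
\newcommand{\Tst}{\mathsf{Tst}}

\begin{document}
\title{Occurrence-based Conflicts with Repeated Premises: Undecidability of Approximating\\ the Sharing Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Undecidability of Approximating the Sharing Degree}
\institute{}
\maketitle

\begin{abstract}
In this paper, we study how many occurrences of a variable must be identified to make a propositional base inconsistent. We define the sharing degree of a base as the least $d$ such that, after its formulas are repeated often enough, it has a Minimal Inconsistency Relation (MIR) whose classes contain at most $d$ occurrences. For an inconsistent base with $N$ occurrences, this number lies between $2$ and $N$. We prove that, for every computable function $g\geq 2$ with $g(N)=N^{o(1)}$, no algorithm distinguishes sharing degree $2$ from sharing degree greater than $g(N)$. The result concerns bases that need not be clausal, and it holds even if no variable occurs twice in the same formula. It follows that no computable measure is bounded on exactly the same families of inconsistent bases as the sharing degree. The proof relies on the undecidability theorem for two-player games of Bowen, Chapman and Vidick. We turn perfect signed permutation strategies into conflicts with classes of size two, and we show that a small quantum value excludes all conflicts with small classes.
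\end{abstract}

\section{Introduction}

When a belief base is inconsistent, classical logic says nothing about how the contradiction arises or how serious it is. Diagnosis and inconsistency measurement therefore start from a notion of conflict, usually the minimal inconsistent subset~\cite{Reiter87,HunterK10}. Salhi~\cite{Salhi} proposed a finer notion. All variable occurrences are first treated as distinct, and a conflict is a minimal way of identifying occurrences that brings the inconsistency back. Such a conflict is called a Minimal Inconsistency Relation (MIR). Salhi suggests using the sizes of MIRs to measure inconsistency, and leaves their computational problems open.

The largest class of an MIR tells us how many uses of one symbol must carry the same meaning for the conflict to arise. However, a class may be large only because a premise is used several times. To illustrate, the only MIR of $\{p,\neg p\vee q,\neg p\vee\neg q\}$ identifies three occurrences of $p$, whereas pairs suffice once $p$ is written as $p\wedge p$. To remove this effect, we allow premises to be repeated, and we call the smallest achievable size of the largest class the \emph{sharing degree} of the base.

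Bounds on sharing have been studied in several forms. Clause sets with few occurrences per variable are a classical topic in satisfiability~\cite{Tovey84,KST93}, and Szeider~\cite{Szeider03} uses homomorphisms between clause sets as proofs of inconsistency. Matings and connections~\cite{Andrews81,Bibel81} certify inconsistency by linking opposite occurrences in copies of the premises. MIRs with classes of size at most two correspond, by negation, to the binary tautologies of game semantics~\cite{Blass92,Japaridze06}, a setting in which reusable premises have also been studied~\cite{Japaridze13}. The closest complexity result that we know of is due to Bauer~\cite{Bauer15}. In our terms, it says that deciding the existence of such an MIR, without repetition, is $\Sigma_2^p$-complete.

In this article, we show that with repetition even a very rough estimate is impossible. An inconsistent base with $N$ occurrences has sharing degree at most $N$. Yet, for every computable $g\geq 2$ with $g(N)=N^{o(1)}$, it is undecidable to distinguish sharing degree $2$ from sharing degree greater than $g(N)$ (Theorem~\ref{th:main}). The bases we construct are not clausal, but no formula in them contains a variable twice. As a consequence, bounded sharing gives a hierarchy of inference relations that converges to classical entailment and has no decidable relation between any two of its levels.

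The difficulty lies in the gap. A reduction cannot rely on its variables being used at full capacity, since every occurrence may be identified with many others, in any copies of the premises. We overcome this by using two-player games. Bowen, Chapman and Vidick~\cite{BCV} strengthened $\mathrm{MIP}^*=\mathrm{RE}$~\cite{MIPRE} so that halting machines yield perfect strategies made of signed permutations. With Lubotzky, they read such strategies as finite graphs to refute the Aldous--Lyons conjecture~\cite{BCLV}. We use their theorem as a black box, and we borrow the idea of describing a strategy locally. Our main step is a converse that tolerates large classes: a dense part of any sufficiently narrow conflict defines a quantum strategy whose success probability is too large for a repeated game.

Two further techniques come from graph colouring. The random shifts in Section~\ref{sec:encoding} follow Bernshteyn's lower bound for correspondence colouring~\cite{Bernshteyn16}. The random offers in Section~\ref{sec:sound} follow the treatment of degenerate graphs by Bradshaw and Masa\v{r}\'{\i}k~\cite{BradshawM}.

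\section{Preliminaries}

Formulas are built from variables with $\neg$, $\wedge$ and $\vee$. They are syntactic objects, so repeated conjuncts and disjuncts are kept. A formula is \emph{read-once} if no variable occurs twice in it. It is in \emph{negation normal form} (NNF) if only variables are negated. A \emph{propositional base} (PB) is a finite set $K$ of formulas, and $\|K\|$ denotes its number of variable occurrences.

An equivalence relation on occurrences is \emph{compliant} if it only relates occurrences of the same variable. It is \emph{inconsistent} if giving each class its own new variable produces an inconsistent set of formulas. An \emph{MIR} is a compliant inconsistent relation that is minimal for inclusion~\cite{Salhi}. The \emph{width} of a relation is the size of its largest class.

A \emph{game} $G$ consists of finite sets $Q$ of questions and $A$ of answers, a distribution on $Q^2$, and a set $Acc(x,y)\subseteq A^2$ of accepted answers for each $(x,y)\in Q^2$. It is \emph{uniform} if the distribution is uniform on $Q^2$. The game $G^n$ consists of $n$ independent instances played at once, all of which must be won.

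A \emph{quantum strategy} consists of a unit vector $\psi\in\mathbb{C}^m\otimes\mathbb{C}^m$ and positive semidefinite matrices $M^x_a$, $L^y_{a'}$ with $\sum_aM^x_a=\sum_{a'}L^y_{a'}=I$. It answers $(a,a')$ to $(x,y)$ with probability $\langle\psi,(M^x_a\otimes L^y_{a'})\psi\rangle$. The supremum of the winning probabilities is $\val(G)$.

Let $G$ be uniform, and let the $M^x_a$ be real positive semidefinite matrices indexed by a finite set $U$, with $\sum_aM^x_a\preceq I$ for all $x$. Then
\begin{equation}\label{eq:trace}
\sum_{x,y\in Q}\ \sum_{(a,a')\in Acc(x,y)}\tr(M^x_aM^y_{a'})\ \leq\ \val(G)\,|Q|^2\,|U| .
\end{equation}
Indeed, we can add $I-\sum_aM^x_a$ to one answer and let both players use the resulting matrices on the vector $|U|^{-1/2}\sum_{u}e_u\otimes e_u$.

A \emph{synchronous strategy} on a nonempty finite set $V$ gives, for each $x$, pairwise orthogonal projections $P^x_a$ on $\mathbb{C}^V$ with sum $I$. It answers $(a,a')$ to $(x,y)$ with probability $\tr(P^x_aP^y_{a'})/|V|$. For $A=\{0,1\}^\ell$, it is a \emph{signed permutation strategy} if
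\[
P^x_a=\prod_{i=1}^{\ell}\tfrac12\bigl(I+(-1)^{a_i}O_{x,i}\bigr),
\]
where, for each $x$, the $O_{x,i}$ are commuting signed permutation matrices with square $I$.

We use three known theorems. The first is a weakening of the main theorem of~\cite{BCV}, with answers padded to a common length.

\begin{theorem}[Bowen, Chapman and Vidick~\cite{BCV}]\label{th:bcv}
From a Turing machine $\TM$, one can compute a game with answer set $\{0,1\}^\ell$, $\ell\geq1$, with the following properties. If $\TM$ halts, some signed permutation strategy wins with probability $1$. Otherwise, every synchronous strategy wins with probability at most $1/2$.
\end{theorem}

\begin{theorem}[Vidick~\cite{Vidick22}]\label{th:sync}
There are absolute constants $\alpha_1,\alpha_2>0$ with the following property. Suppose that a quantum strategy gives two different answers to $(x,x)$ with probability at most $\delta$, for uniform $x\in Q$. Then there is a mixture of synchronous strategies whose answer distribution is within total variation distance $\alpha_1\delta^{\alpha_2}$ of that of the given strategy, on average over uniform $(x,y)\in Q^2$.
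\end{theorem}

\begin{theorem}[Jain, Pereszl\'enyi and Yao~\cite{JPY14}]\label{th:rep}
There is an absolute constant $\alpha_3>0$ such that every uniform game with answer set $\{0,1\}^\ell$ and $\val(G)\leq1-\eta$ satisfies $\val(G^n)\leq2^{-\alpha_3\eta^3n/\ell}$.
\end{theorem}

We also use the Lov\'asz Local Lemma~\cite{AlonS}. Suppose that each of finitely many events has probability at most $\beta$ and is mutually independent of all but at most $\Delta$ of the others. If $e\beta(\Delta+1)\leq1$, then with positive probability none of the events occurs.

\section{The Sharing Degree}

Given a PB $K$, let $K^{(m)}$ be obtained by replacing each $\phi\in K$ with the conjunction of $m$ copies of $\phi$.

\begin{definition}[Sharing Degree]
The \emph{sharing degree} $\sd(K)$ of an inconsistent PB $K$ is the least width of an MIR of $K^{(m)}$, over all $m\geq1$. If $K$ is consistent, then $\sd(K)=\infty$.
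\end{definition}

Read-once formulas on disjoint sets of variables are jointly consistent. Hence $2\leq\sd(K)\leq\|K\|$ for every inconsistent $K$.

An \emph{unfolding} of $K$ is a finite family of copies of formulas of $K$. Occurrences in different copies are regarded as distinct.

\begin{proposition}\label{prop:unfold}
We have $\sd(K)\leq d$ iff some unfolding of $K$ admits a compliant inconsistent relation of width at most $d$.
\end{proposition}
\begin{proof}
The conjuncts of $K^{(m)}$ form an unfolding. Conversely, every unfolding is part of some $K^{(m)}$. Extend its relation by singleton classes and take a minimal inconsistent equivalence relation inside the result. This is an MIR of width at most $d$.
\qed\end{proof}

\begin{example}
We have seen that $\{p,\neg p\vee q,\neg p\vee\neg q\}$ has sharing degree $2$. Now consider $K_1=\{p\vee q,\neg p\vee q,p\vee\neg q,\neg p\vee\neg q\}$. Under a relation of width $2$, any $j$ copies of clauses meet at least $j$ classes. By Hall's theorem, each copy can be satisfied through a class of its own, as in~\cite{Tovey84}. Thus $\sd(K_1)>2$.
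\end{example}

Our lower bound applies to a more liberal form of sharing. Consider an unfolding of a PB in NNF. A \emph{link} is a pair formed by a positive and a negative occurrence of the same variable. A \emph{mating} is a set of links, and its \emph{degree} is the largest number of links at one occurrence. A \emph{selection} is a set of literal occurrences such that every copy evaluates to true when exactly these literal occurrences are read as true. It \emph{avoids} a mating if no link has both ends selected. A mating is \emph{spanning} if no selection avoids it. We write $\md(K)$ for the least degree of a spanning mating on an unfolding of $K$, and $\md(K)=\infty$ if there is none.

\begin{proposition}\label{prop:mating}
For every PB $K$ in NNF, $\md(K)\leq\sd(K)$.
\end{proposition}
\begin{proof}
Given a compliant inconsistent relation of width $d$, link all occurrences of opposite polarity within each class. This mating has degree less than $d$. Suppose that a selection avoids it, and make a class true iff it contains a selected positive occurrence. Then all selected literals are true, which contradicts the inconsistency of the relation.
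\qed\end{proof}

Given $K$ in NNF, we define a PB $K^\circ$ of read-once formulas as follows. Replace each occurrence $o$ of a variable $p$ with a new variable $p_o$. Add the \emph{connector} $\neg p_o\vee p$ if $o$ is positive, and the connector $\neg p\vee p_o$ if $o$ is negative. Note that $\|K^\circ\|=3\|K\|$.

\begin{proposition}\label{prop:readonce}
Let $K$ be an inconsistent PB in NNF. Then $K^\circ$ is inconsistent, $\sd(K^\circ)\leq\sd(K)$, and $\md(K)\leq\md(K^\circ)^3$.
\end{proposition}
\begin{proof}
A renamed formula and its connectors entail the original formula, so $K^\circ$ is inconsistent. Given a compliant inconsistent relation on an unfolding of $K$, rename the copies and give each occurrence a private connector. Pair the two occurrences of its new variable, and transfer the relation to the original variables in the connectors. The result is inconsistent and has the same width.

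Now take a spanning mating of degree $d$ on an unfolding of $K^\circ$. Delete the connectors and restore the original names. Link two occurrences if they were joined by a chain of three links through two connectors. The new mating has degree at most $d^3$. Suppose that a selection avoids it. Extend this selection first to the connectors $\neg p_o\vee p$, and then to the connectors $\neg p\vee p_o$. In each case, select the negative literal unless it is linked to a selected occurrence, in which case select the positive literal. A link with both ends selected would then be the last link of a chain between two originally selected occurrences. Hence the extension avoids the given mating, which is a contradiction.
\qed\end{proof}

\section{From Games to Local Profiles}

The dimension of the strategy in Theorem~\ref{th:bcv} has no computable bound. However, each of its measurements splits into blocks of bounded size, so the possible surroundings of a basis vector can be listed in advance.

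Fix a uniform game $G$ and a set $\{1,\ldots,\chi\}$ of \emph{colours}. A \emph{chart} is a family $\tau=(\tau_a)_{a\in A}$ of pairwise orthogonal projections on $\mathbb{R}^\chi$, given by symmetric rational matrices, whose sum is the coordinate projection $\Pi_\tau$ onto a set $C(\tau)$ of colours.

\begin{definition}[Profile]
A \emph{profile} $\theta$ consists of a colour $c(\theta)$ and a chart $\theta_x$ for each $x\in Q$, satisfying the following conditions:
\begin{enumerate}
\item (Incidence) $c(\theta)\in C(\theta_x)$ for all $x$; and
\item (Acceptance) $(\theta_x)_a(\theta_y)_{a'}=0$ whenever $(a,a')\notin Acc(x,y)$.
\end{enumerate}
\end{definition}

\begin{definition}[Realization]
A \emph{realization} of a set $\Theta$ of profiles consists of a nonempty finite set $V$, a profile $\theta^v\in\Theta$ for each $v\in V$, and, for each $x\in Q$, a partition of $V$ into \emph{$x$-blocks}. Writing $B_x(v)$ for the $x$-block of $v$ and $\kappa(v)$ for $c(\theta^v)$, we require for all $v,x,y$:
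\begin{enumerate}
\item (Coherence) $\theta^u_x=\theta^v_x$ for all $u\in B_x(v)$, and $\kappa(B_x(v))=C(\theta^v_x)$; and
\item (Separation) $\kappa$ is injective on $B_x(v)\cup B_y(v)$.
\end{enumerate}
\end{definition}

These conditions imply that $|B_x(v)\cap B_y(v)|=|C(\theta^v_x)\cap C(\theta^v_y)|$.

\begin{proposition}\label{prop:profiles}
From a Turing machine $\TM$, one can compute an integer $h\geq2$ and a rational $\gamma\in(0,1]$. From $\TM$ and $n\geq1$, one can further compute a uniform game $G$, a number $\chi$ of colours, and a set $\Theta$ of profiles such that:
\begin{enumerate}
\item $|Q|$, $\chi$ and $|\Theta|$ are at most $h^n$;
\item $|C(\theta_x)\cap C(\theta_y)|\geq2^n$ for all $\theta\in\Theta$ and $x,y\in Q$;
\item if $\TM$ halts, then $\Theta$ has a realization; and
\item if $\TM$ does not halt, then $\val(G)\leq2^{-\gamma n}$.
\end{enumerate}
\end{proposition}
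\begin{proof}
Let $G_0$ be the game of Theorem~\ref{th:bcv}, with question set $Q_0$. Let $G_1$ be the uniform game on $Q_0$ that rejects $(a,a')$ on $(x,y)$ in two cases: when $x=y$ and $a\neq a'$, and when $(x,y)$ has positive probability in $G_0$ and $G_0$ rejects these answers. We take $G=G_1^n$.

Compute a rational $\eta\in(0,1)$ such that $\eta'=\eta+\alpha_1(|Q_0|\eta)^{\alpha_2}$ satisfies $|Q_0|^2\eta'<1/2$. Suppose that a quantum strategy loses $G_1$ with probability at most $\eta$. Theorem~\ref{th:sync} applies with $\delta=|Q_0|\eta$, so some synchronous strategy loses $G_1$ with probability at most $\eta'$. This strategy loses with probability less than $1/2$ on every pair of questions, and therefore $\TM$ halts. Thus $\val(G_1)\leq1-\eta$ if $\TM$ does not halt. Theorem~\ref{th:rep} now gives $\gamma$ and Property~4.

Let $\chi_0=(2^\ell|Q_0|)^2$. Let $\Theta_0$ be the set of all profiles for $G_1$ with $\chi_0$ colours whose matrix entries are multiples of $2^{-\ell}$. This set is finite and computable.

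We claim that $\Theta_0$ has a realization if $\TM$ halts. Take a signed permutation strategy on a set $V_0$ that always wins $G_0$. It also always wins $G_1$. Since $\tr(P^x_aP^y_{a'})$ is the squared Frobenius norm of $P^x_aP^y_{a'}$, this product is zero for all rejected answers. Define the $x$-blocks as the orbits of the permutations underlying $O_{x,1},\ldots,O_{x,\ell}$. These are commuting involutions, so a block has at most $2^\ell$ points. Each $P^x_a$ is block diagonal, and its entries are multiples of $2^{-\ell}$.

Call two points adjacent if they share a block. At most $\chi_0$ points, including $v$, are within distance two of a point $v$. A greedy colouring $\kappa$ with $\chi_0$ colours therefore satisfies Separation. Let $\theta^v_x$ be the restriction of $(P^x_a)_a$ to $B_x(v)$, with each point renamed by its colour. Incidence and Coherence are immediate. A zero product $P^x_aP^y_{a'}$ remains zero when its factors are restricted to $B_x(v)$ and $B_y(v)$, and the renaming is injective on the union of these blocks. This gives Acceptance and proves the claim.

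Finally, we double the colours and take products. A colour of $G$ is an $n$-tuple of pairs $(c,\sigma)$ with $1\leq c\leq\chi_0$ and $\sigma\in\{0,1\}$. For all $\theta^1,\ldots,\theta^n\in\Theta_0$ and all bits $\sigma_1,\ldots,\sigma_n$, the set $\Theta$ contains the profile with colour $((c(\theta^i),\sigma_i))_{i\leq n}$ and charts
\[
(\theta_x)_a=\bigotimes_{i=1}^n\bigl((\theta^i_{x_i})_{a_i}\otimes I_2\bigr).
\]
Acceptance holds because rejected answers are rejected in some coordinate. Each coordinate contributes a factor of at least $2$ to $|C(\theta_x)\cap C(\theta_y)|$, which gives Property~2. A realization of $\Theta_0$ on $V_0$ yields one of $\Theta$ on $(V_0\times\{0,1\})^n$, whose blocks are the products of the sets $B_{x_i}(v_i)\times\{0,1\}$. This gives Property~3. Property~1 holds with $h=\max(|Q_0|,2\chi_0,2|\Theta_0|)$.
\qed\end{proof}

\section{A Profile-based Encoding}\label{sec:encoding}

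Fix $\TM$, $n$ and the objects of Proposition~\ref{prop:profiles}. Put $H=h^n$ and $T=H^2$. We say that $n$ is \emph{large} if
\begin{equation}\label{eq:large}
\begin{gathered}
2\leq n^3\leq2^n,\qquad n^3>40(\log_2H)^2,\\
15\,n^{10}\,2^{-\gamma n/10}\leq\tfrac14,\qquad 50\,H^{30}e^{1-n^2/2}\leq1 .
\end{gathered}
\end{equation}
Every $n$ beyond a bound computable from $h$ and $\gamma$ is large. In this section and the next, we assume that $n$ is large.

A \emph{scale} is a power of two $s$ with $2^n\leq s\leq H$. There are at most $\log_2H$ scales. For each $\theta\in\Theta$, every pair of questions belongs to exactly one of the sets
\[
E_s(\theta)=\{(x,y)\in Q^2 : s\leq|C(\theta_x)\cap C(\theta_y)|<2s\}.
\]
Given a scale $s$, let $D=T|Q|^2s$, and let $k$ be the least prime with $k\geq D/n^3$. By Bertrand's postulate and~(\ref{eq:large}),
\begin{equation}\label{eq:k}
D/n^3\leq k\leq2D/n^3\qquad\text{and}\qquad\chi^2\leq T\leq k\leq D\leq H^5 .
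\end{equation}

The PB $K_s$ consists of three kinds of formulas, called \emph{senders}, \emph{relays} and \emph{testers}. The index $t$, called the \emph{layer}, ranges over $\{1,\ldots,T\}$.
\begin{align*}
\Snd_\theta&=\bigvee_{i\in\mathbb{Z}_k}\ \bigwedge_{t}\ \bigwedge_{x\in Q}p_{t,x,\theta_x,c(\theta)}\\
\Rel_{t,x,\tau}&=\Bigl(\bigwedge_{c\in C(\tau)}\neg p_{t,x,\tau,c}\Bigr)\vee\Bigl(\bigwedge_{c\in C(\tau)}\ \bigwedge_{y\in Q}\bigl(q^y_{t,x,\tau,c}\wedge r^y_{t,x,\tau,c}\bigr)\Bigr)\\
\Tst_\theta&=\bigvee_{j\in\mathbb{Z}_k}\ \bigwedge_{t}\ \bigwedge_{(x,y)\in E_s(\theta)}\bigl(\neg q^y_{t,x,\theta_x,c(\theta)}\vee\neg r^x_{t,y,\theta_y,c(\theta)}\bigr)
\end{align*}
There is a sender for every $\theta\in\Theta$, and a tester for every $\theta\in\Theta$ with $E_s(\theta)\neq\emptyset$. There is a relay for all $t$, $x$ and $\tau$ such that $\tau=\theta_x$ for some $\theta\in\Theta$. Different scales use disjoint sets of variables, and $K_{\TM,n}$ is the union of the $K_s$.

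The $k$ disjuncts of a sender or a tester are its \emph{options}. They are identical as formulas, but their occurrences are distinct. The binary clauses in the options of a tester are its \emph{tests}. All options and tests of $\Snd_\theta$ and $\Tst_\theta$ have \emph{colour} $c(\theta)$. The negative occurrences of a relay are its \emph{inputs}, and the positive ones are its \emph{outputs}.

Each $K_s$ has at most $6H^{10}$ occurrences, so $\|K_{\TM,n}\|\leq H^{14}$. If $\Theta\neq\emptyset$, then $K_{\TM,n}$ is inconsistent, since a sender and the relays refute the tester with the same profile.

Informally, a relay represents a block, and a test fails when a true sender option lies in both blocks that it examines. The number $k$ is chosen so that blocks intersecting as in a realization leave too few options to satisfy every formula.

\begin{proposition}\label{prop:complete}
If $\TM$ halts, then $\sd(K_{\TM,n})=2$.
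\end{proposition}
\begin{proof}
Take a realization of $\Theta$ on a set $V$. Choose a scale $s$ for which at least $|V||Q|^2/\log_2H$ triples $(v,x,y)$ satisfy $(x,y)\in E_s(\theta^v)$, and call these triples \emph{relevant}. For each relevant triple and each layer $t$, choose a shift $\xi_{v,x,y,t}\in\mathbb{Z}_k$ uniformly and independently.

We form an unfolding of $K_s$. For each $v\in V$, it contains a copy of $\Snd_{\theta^v}$, and a copy of $\Tst_{\theta^v}$ if this tester exists. For each $t$, each $x$, each $x$-block $B$ and each $z\in\mathbb{Z}_k$, it contains a copy $[t,x,B,z]$ of $\Rel_{t,x,\tau}$, where $\tau$ is the chart $\theta^v_x$ shared by the points $v\in B$. We pair occurrences as follows:
\begin{itemize}
\item In option $i$ of the sender of $v$, the occurrence with indices $t,x$ is paired with the occurrence of the same variable in $[t,x,B_x(v),i+t\kappa(v)]$.
\item In option $j$ of the tester of $v$, consider the test with indices $t,x,y$, and let $z=j+\xi_{v,x,y,t}$. Its two occurrences are paired with the occurrences of the same variables in $[t,x,B_x(v),z]$ and $[t,y,B_y(v),z]$, respectively.
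\end{itemize}
An occurrence in a relay is used at most once. Indeed, its colour determines $v$ within the block, and then its other indices and $z$ determine $i$ or $j$. We thus obtain a compliant relation of width $2$.

Suppose that this relation has a model. Choose a true option $i(v)$ in each sender and a true option $j(v)$ in each tester. Define
\[
Z_{v,x,y,t}=\{i(u)+t\kappa(u) : u\in B_x(v)\cap B_y(v)\}\subseteq\mathbb{Z}_k .
\]
If $z\in Z_{v,x,y,t}$, then both $[t,x,B_x(v),z]$ and $[t,y,B_y(v),z]$ have an input whose variable is true, so all their outputs are true. Consequently,
\begin{equation}\label{eq:escape}
j(v)+\xi_{v,x,y,t}\notin Z_{v,x,y,t}\quad\text{for all relevant $(v,x,y)$ and all $t$.}
\end{equation}

We now fix arbitrary functions $i$ and $j$ and bound the probability of~(\ref{eq:escape}). For a relevant triple, let $m=|B_x(v)\cap B_y(v)|$, so that $s\leq m\leq\chi\leq T$. Two distinct points of this intersection have distinct colours modulo the prime $k$. As $T\leq k$, they contribute the same element to $Z_{v,x,y,t}$ for at most one $t$. Hence
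\[
\sum_t|Z_{v,x,y,t}|\ \geq\ Tm-\binom m2\ \geq\ \frac{Ts}2 .
\]
Since the shifts are independent, the probability of~(\ref{eq:escape}) is at most
\[
\exp\Bigl(-\frac{|V||Q|^2}{\log_2H}\cdot\frac{Ts}{2k}\Bigr)\ \leq\ \exp\Bigl(-\frac{|V|\,n^3}{4\log_2H}\Bigr)\ <\ k^{-2|V|},
\]
by~(\ref{eq:large}) and~(\ref{eq:k}). There are at most $k^{2|V|}$ pairs $(i,j)$. For some choice of the shifts, none of them satisfies~(\ref{eq:escape}), and the relation is inconsistent. We conclude by Proposition~\ref{prop:unfold}.
\qed\end{proof}

\section{Excluding Conflicts of Small Width}\label{sec:sound}

In this section, we assume that $\TM$ does not halt. Put $\varepsilon=2^{-\gamma n}$ and $d=2^{\gamma n/10}$. We fix a scale $s$, an unfolding of $K_s$, and an arbitrary mating of degree at most $d$. The words sender, relay and tester now refer to copies in this unfolding. Our aim is to find a selection that avoids the mating.

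A sender option \emph{feeds} a relay $b$ if one of its occurrences is linked to an input of $b$. A test \emph{watches} an ordered pair $(b,b')$ of relays if its first occurrence is linked to an output of $b$ and its second to an output of $b'$. Since links only join occurrences of the same variable, the following properties hold:
\begin{description}
\item[(P1)] A sender option feeds at most $d$ relays with given indices $t,x$. A relay is fed by at most $d$ sender options of a given colour.
\item[(P2)] A test watches at most $d^2$ pairs.
\item[(P3)] A watched pair has indices $(t,x,\theta_x)$ and $(t,y,\theta_y)$ for some $\theta\in\Theta$ with $(x,y)\in E_s(\theta)$. It is watched by at most $2sd$ tests.
\end{description}
For the last bound, note that such a test has a colour $c\in C(\theta_x)\cap C(\theta_y)$ and is linked to the output $q^y_{t,x,\theta_x,c}$ of the first relay.

\begin{definition}[Threat]
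A \emph{threat} is a tuple $(u,b,\lambda,b',u')$ in which the sender option $u$ feeds $b$, the test $\lambda$ watches $(b,b')$, and the sender option $u'$ feeds $b'$. Its options are $u$, $u'$ and the tester option containing $\lambda$. It is \emph{direct} if $u=u'$, and \emph{indirect} otherwise.
\end{definition}

\begin{proposition}\label{prop:choice}
If one option can be chosen in every sender and every tester so that no threat has all its options chosen, then some selection avoids the mating.
\end{proposition}
\begin{proof}
Select the occurrences of the chosen sender options. In each relay, select all outputs if it is fed by a chosen option, and all inputs otherwise. Consider a test in a chosen tester option. If both its literals were linked to selected outputs, some threat would have all its options chosen. We can therefore select a literal of the test that is not linked to a selected output.
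\qed\end{proof}

The next proposition is where the game is used. It shows that direct threats are sparse in every part of the unfolding.

\begin{proposition}\label{prop:sparse}
Let $U$ be a set of sender options and $W$ a set of tester options. At most $d^4\sqrt\varepsilon\,D\,(|U|+|W|)$ direct threats have both their options in $U\cup W$.
\end{proposition}
\begin{proof}
For relays $b$ and $b'$, let $f(b,b')$ be the number of options in $U$ that feed both. Let $w(b,b')$ be the number of tests that watch $(b,b')$ and lie in an option of $W$. We have to bound $\sum f(b,b')w(b,b')$, where the sum is over the watched pairs.

Fix a layer $t$. For each relay $b$ of this layer, define a matrix $J_b$ with rows indexed by $U$ and columns indexed by the colours. Its entry $(u,c)$ is $1$ if $u$ feeds $b$ and has colour $c$, and is $0$ otherwise. Let $\tau(b)$ be the chart of $b$, and put
\[
M^x_a=\frac1{d^2}\sum_bJ_b\,\tau(b)_a\,J_b^{\mathsf T},
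\]
where $b$ ranges over the relays with indices $t,x$. These matrices are positive semidefinite. The nonzero columns of $J_b$ belong to $C(\tau(b))$, so $\sum_aM^x_a=d^{-2}\sum_bJ_bJ_b^{\mathsf T}$. This matrix is symmetric and nonnegative, and its row sums are at most $1$ by (P1). Hence $\sum_aM^x_a\preceq I$, and~(\ref{eq:trace}) applies.

Consider relays $b$ and $b'$ with indices $(t,x,\tau)$ and $(t,y,\tau')$, and let $X=J_b^{\mathsf T}J_{b'}$. Their contribution to the left-hand side of~(\ref{eq:trace}) is $d^{-4}S(b,b')$, where
\[
S(b,b')=\sum_{(a,a')\in Acc(x,y)}\|\tau_aX\tau'_{a'}\|_F^2\ \geq\ 0 .
\]
The matrix $X$ is diagonal, is supported on $C(\tau)\cap C(\tau')$, and has trace $f(b,b')$. Suppose that $(b,b')$ is watched. By (P3) and Acceptance, $\tau_a\tau'_{a'}=0$ for all rejected answers. Using the Frobenius inner product, we obtain
\[
f(b,b')=\langle X,\Pi_\tau\Pi_{\tau'}\rangle=\sum_{(a,a')\in Acc(x,y)}\langle\tau_aX\tau'_{a'},\ \tau_a\tau'_{a'}\rangle .
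\]
Moreover, $\sum_{a,a'}\|\tau_a\tau'_{a'}\|_F^2=\tr(\Pi_\tau\Pi_{\tau'})<2s$. The Cauchy--Schwarz inequality gives $f(b,b')^2\leq2s\,S(b,b')$. We now apply~(\ref{eq:trace}) with $\val(G)\leq\varepsilon$ and sum over the $T$ layers:
\[
\sum_{(b,b')\text{ watched}}f(b,b')^2\ \leq\ 2s\,d^4\,\varepsilon\,|Q|^2\,|U|\,T\ =\ 2d^4\varepsilon D|U| .
\]

An option contains at most $T|Q|^2$ tests. By (P2) and (P3),
\[
\sum_{(b,b')}w(b,b')^2\ \leq\ 2sd\cdot d^2\,T|Q|^2\,|W|\ =\ 2d^3D|W| .
\]
A second application of Cauchy--Schwarz bounds the number of direct threats by $2d^{7/2}\sqrt\varepsilon\,D\sqrt{|U||W|}$, which implies the claim.
\qed\end{proof}

\begin{proposition}\label{prop:sound}
If $\TM$ does not halt, then $\md(K_{\TM,n})>2^{\gamma n/10}$.
\end{proposition}
\begin{proof}
Different scales share no variables, so it suffices to find the choice required by Proposition~\ref{prop:choice} for the fixed scale and mating.

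Let $\rho=2d^4\sqrt\varepsilon\,D$. By Proposition~\ref{prop:sparse}, every nonempty set of options contains one that belongs to at most $\rho$ direct threats within the set. Placing this option last and repeating, we order all options so that each has at most $\rho$ direct threats with earlier options.

We \emph{charge} a direct threat to its later option, and its \emph{cause} is the singleton formed by the earlier one. We charge an indirect threat $(u,b,\lambda,b',u')$ to its tester option, and its cause is $\{u,u'\}$.

\emph{Offer} each option independently with probability $\pi=n^2/k$. By~(\ref{eq:large}) and~(\ref{eq:k}), $\pi\leq1$ and $\pi\leq n^5/D$. A threat is \emph{live} if its whole cause is offered, and an option is \emph{spoiled} if a live threat is charged to it. A sender or tester \emph{fails} if it has no option that is offered and unspoiled. If none fails, choosing such an option in each of them meets the condition of Proposition~\ref{prop:choice}.

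Fix a sender or tester $F$, and consider only the threats charged to its options. Their causes contain no option of $F$. Let $\Lambda=2d^3T|Q|^2=2d^3D/s$. We claim that:
\begin{enumerate}
\item at most $\Lambda$ of these threats have a given cause; and
\item at most $\Lambda d\chi$ of them have a cause containing a given option.
\end{enumerate}
Both bounds use the fact that all options of $F$ have the same colour. Suppose that $F$ is a sender, and fix a tester option. There are at most $T|Q|^2$ choices for the test, $d^2$ for the watched pair, and $d$ for an option of $F$ feeding that pair. Suppose instead that $F$ is a tester, and fix a sender option $u$. There are two sides of a threat on which $u$ may appear, and $T|Q|^2$ choices for the indices $t,x,y$. There are then at most $d$ choices for the relay fed by $u$, at most $d$ for the test of $F$ linked to the appropriate output, and at most $d$ for the other relay. The other sender option is determined by the cause, and has at most $d\chi$ possible values in any case. This proves the claim.

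Let $Y$ be the number of live threats charged to options of $F$. By (P1) and (P2), at most $(D/s)\,d^2(d\chi)^2$ indirect threats are charged to one option. Since $\chi^2\leq D$,
\[
\frac{\mathbb{E}[Y]}k\ \leq\ \rho\pi+\frac Ds\,d^4\chi^2\pi^2\ \leq\ 2d^4n^5\sqrt\varepsilon+\frac{d^4n^{10}}s .
\]
Put $m=n^2$, and expand $\mathbb{E}[Y^m]$ as a sum over sequences of $m$ threats. Suppose that an initial part of a sequence is fixed, and let $R$ be the union of its causes, so that $|R|\leq2m$. Appending a threat multiplies the probability by one factor $\pi$ for each option of its cause outside $R$. Summed over the next threat, these multipliers give at most $\mathbb{E}[Y]$ for causes disjoint from $R$. By the claim, they give at most $2m\Lambda d\chi\pi$ for causes partly in $R$, and at most $4m^2\Lambda$ for causes inside $R$. Therefore $\mathbb{E}[Y^m]\leq\mu^m$, where
\[
\mu=\mathbb{E}[Y]+2m\Lambda d\chi\pi+4m^2\Lambda .
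\]
We have $\Lambda/k\leq2d^3n^3/s$, $\chi\pi\leq n^5$ and $1/s\leq2^{-n}\leq\sqrt\varepsilon$. Together with~(\ref{eq:large}), this gives
\[
\frac\mu k\ \leq\ 2d^4n^5\sqrt\varepsilon+\frac{13\,d^4n^{10}}s\ \leq\ 15\,n^{10}\,2^{-\gamma n/10}\ \leq\ \frac14 .
\]
By Markov's inequality, $\Pr[Y\geq k/2]\leq2^{-n^2}$. If $Y<k/2$, at least $k/2$ options of $F$ are unspoiled. The set of these options is independent of the offers made in $F$. Hence $F$ fails with probability at most
\[
2^{-n^2}+(1-\pi)^{k/2}\ \leq\ 2e^{-n^2/2}.
\]

It remains to bound the dependencies. Counting as above, but over all colours, each option belongs to at most $2d^4\chi^2T|Q|^2\leq2H^{10}$ threats. As $k\leq H^5$, the copy $F$ shares a threat with at most $4H^{15}$ other senders and testers. Its failure depends only on the offers made in $F$ and in these copies. We can thus apply the Local Lemma with $\Delta+1\leq(4H^{15}+1)^2\leq25H^{30}$. Its hypothesis is the last inequality of~(\ref{eq:large}). With positive probability, no sender or tester fails.
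\qed\end{proof}

\section{Inapproximability and Inference Relations}

We can now prove the main result.

\begin{theorem}\label{th:main}
Let $g:\mathbb{N}\to\mathbb{N}$ be computable, with $g\geq2$ and $g(N)=N^{o(1)}$. Among the inconsistent PBs of read-once formulas, no algorithm distinguishes those with $\sd(K)=2$ from those with $\sd(K)>g(\|K\|)$. Moreover, no recursively enumerable set contains all PBs of the second kind and none of the first.
\end{theorem}
\begin{proof}
It suffices to prove the second statement. Given a Turing machine $\TM$, search for a large $n$ such that $K=K_{\TM,n}^\circ$ satisfies $g(\|K\|)\leq2^{\gamma n/30}$. The search terminates because $\|K\|\leq3h^{14n}$ and $g(N)=N^{o(1)}$.

If $\Theta=\emptyset$, then $\TM$ does not halt, by Proposition~\ref{prop:profiles}. Otherwise, $K$ is an inconsistent PB of read-once formulas. If $\TM$ halts, Propositions~\ref{prop:readonce} and~\ref{prop:complete} give $\sd(K)=2$. If it does not, Propositions~\ref{prop:mating}, \ref{prop:readonce} and~\ref{prop:sound} give
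\[
\sd(K)\ \geq\ \md(K)\ \geq\ \md(K_{\TM,n})^{1/3}\ >\ 2^{\gamma n/30}\ \geq\ g(\|K\|).
\]
A recursively enumerable set as in the statement would thus allow us to enumerate the machines that do not halt, which is impossible.
\qed\end{proof}

A compliant inconsistent relation of width $2$ gives a spanning mating of degree $1$. The same proof therefore shows that $\md(K)=1$ cannot be distinguished from $\md(K)>g(\|K\|)$.

The theorem has the following consequences for inconsistency measurement.

\begin{corollary}
Let $g$ be as in Theorem~\ref{th:main}, and let $\mathcal I$ be any computable function from inconsistent PBs to nonnegative rationals. Then the following properties hold:
\begin{enumerate}
\item The inequalities $\sd(K)/g(\|K\|)\leq\mathcal I(K)\leq g(\|K\|)\,\sd(K)$ fail for some inconsistent $K$.
\item There is a family of inconsistent PBs on which exactly one of $\mathcal I$ and $\sd$ is bounded.
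\item For every computable function $m$ with positive integer values, there is a PB $K$ with $\sd(K)=2$ such that all MIRs of $K^{(m(\|K\|))}$ have width greater than $g(\|K\|)$.
\end{enumerate}
\end{corollary}
\begin{proof}
If Property~1 failed, the condition $\mathcal I(K)\leq2g(\|K\|)$ would contradict Theorem~\ref{th:main} for the function $2g^2$. If Property~2 failed, then $\mathcal I$ would be bounded by an integer $c$ on the PBs of sharing degree $2$, and $\sd$ would be bounded by an integer $c'\geq2$ on those with $\mathcal I(K)\leq c$. The condition $\mathcal I(K)\leq c$ would contradict the theorem for the constant function $c'$. If Property~3 failed, we could distinguish the two cases of the theorem by listing the MIRs of $K^{(m(\|K\|))}$.
\qed\end{proof}

Bounded sharing also defines inference relations. For an integer $d\geq2$, write $K\vdash_d\phi$ iff $\sd(K\cup\{\neg\phi\})\leq d$. These relations are recursively enumerable and increase with $d$. Their union is classical entailment, which is decidable.

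\begin{corollary}
For every $d\geq2$, no decidable inference relation contains $\vdash_2$ and is contained in $\vdash_d$.
\end{corollary}
\begin{proof}
Let $z$ be a variable that does not occur in $K$. The copies of $\neg z$ can be satisfied independently of all other copies, so $\sd(K\cup\{\neg z\})=\sd(K)$. Asking whether $K$ entails $z$ in such a relation would distinguish $\sd(K)=2$ from $\sd(K)>d$.
\qed\end{proof}

\section{Conclusion and Perspectives}

We studied the least width of an occurrence-based conflict when premises may be repeated. Building on the theorem of Bowen, Chapman and Vidick, we showed that this quantity cannot be approximated within any computable subpolynomial factor, even for inconsistent bases of read-once formulas.

Three questions remain open. Our encoding uses non-clausal formulas, and we do not know whether the same gap holds for sets of clauses. The exponent that we obtain depends on the machine, so approximation within a fixed power $N^c$, with $0<c<1$, is not excluded. Finally, it would be interesting to know whether an arbitrarily large constant gap can be proved without undecidability results for quantum games.

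\end{document}
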